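\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\dd}{\mathrm{d}}

\begin{document}

\centerline{{\LARGE A short proof of universal approximation for}}
\medskip
\centerline{{\LARGE recurrent neural chemical reaction networks}}
\bigskip
\centerline{Claude. Autonomous unpublished manuscript}
\bigskip

\noindent
{\bf Keywords}: Neural Reaction Networks; \; Universal Approximation;
\; Slow--Fast Systems
\bigskip

\noindent
{\bf Abstract}:
A recurrent neural chemical reaction network (RNCRN) steers a set of slow
species by means of fast chemical perceptrons. Dack, Qureshi, Ouldridge and
Plesa showed that such a network can follow any Lipschitz target system over a
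finite time-interval. Their proof invokes the universal approximation theorem
for neural networks, regular perturbation theory and Tikhonov's theorem.
In this paper, we give a short proof that invokes none of the three.
Adding an explicit logarithmic term to the slow concentrations cancels the lag
of the perceptrons exactly, after which one use of Gronwall's inequality gives
the error bound. No stability analysis of the perceptrons is needed.
We also show that one clause of the original statement, that the concentrations
remain in the prescribed compact set, can fail if the target trajectory touches
the boundary of that set. The error bound is proved in that case as well.

\section{Introduction}
\emph{Artificial neural networks} (ANNs) with one hidden layer approximate
continuous functions uniformly on compact sets~\cite{HSW,LLPS,Pinkus}, and
recurrent ANNs approximate finite pieces of trajectories of dynamical
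systems~\cite{FN}. Both facts have counterparts for \emph{chemical reaction
networks} (CRNs) with mass-action kinetics. Anderson, Joshi and
Deshpande~\cite{AJD} designed a CRN whose equilibrium is the output of a
perceptron. Dack, Qureshi, Ouldridge and Plesa~\cite{DQOP} placed fast copies of
this CRN in a feedback loop with slower species, obtaining the \emph{recurrent
neural chemical reaction network} (RNCRN), which has since also been trained to
display bifurcations~\cite{DPO}.

The main theorem of~\cite{DQOP}, Theorem~A.1 there, says that an RNCRN can follow
a given target trajectory with error at most $c_1\varepsilon+c_2\mu$. Here
$\varepsilon$ is the accuracy with which the perceptrons encode the target vector
field, and $\mu$ is their time-scale. The proof in~\cite{DQOP}, the only one we
know of, rests on three general results. The density theorem for non-polynomial
activation functions~\cite{LLPS,Pinkus} supplies the rate coefficients. Regular
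perturbation theory compares the target with a reduced system, in which the
perceptrons are infinitely fast. Tikhonov's theorem~\cite{Tikhonov}, in a form
with a first-order error estimate, compares the reduced system with the RNCRN.
Most of the difficulty lies in this last result. Direct proofs of results of its
kind show that the fast variables approach and then track their moving
equilibrium, and pass the tracking error on to the slow
equations~\cite{Khalil,Berglund,PS,CBD}.

In this paper, we show that the tracking error of an RNCRN need not be estimated
at all. It can be cancelled by adding a small term, called a \emph{corrector},
to the slow variables. Correctors are a classical device of averaging
theory~\cite{SVM,PS}. Our contribution is to observe that the RNCRN has one in
closed form, valid for all non-negative perceptron concentrations, and that it
reduces the dynamical part of the theorem to the chain rule and Gronwall's
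inequality. For the static part we claim no new idea: the activation function is
within a bounded distance of a ramp, so the well-known argument through
exponentials~\cite{DS,Pinkus} takes a few lines, and we give it in full.

Section~\ref{sec:background} lists the three textbook facts that we use and
recalls the chemical perceptron. Section~\ref{sec:rncrn} defines the RNCRN and
explains the corrector. Section~\ref{sec:examples} gives two examples that mark
the limits of the theorem, and Section~\ref{sec:discussion} compares our argument
with the earlier ones. The theorem and its complete proof are in
Appendix~\ref{app:proof}.

\section{Background theory}
\label{sec:background}
We write $|x|=\max_i|x_i|$ for $x\in\R^N$, and $u_+=\max(u,0)$ for $u\in\R$.
The positive and non-negative orthants are $\R_>^N$ and $\R_\ge^N$. For compact
$\K\subset\R^N$, the space of continuous real functions on $\K$ with the uniform
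norm is $C(\K)$.

\subsection{Ordinary differential equations (ODEs)}
\textbf{Existence and continuation}~\cite{Hartman}. An ODE system with polynomial
right-hand side has exactly one maximal solution from each initial state. If this
solution stays in a compact set during $[0,\tau)$, where $\tau<\infty$, then it
exists beyond time $\tau$.

\textbf{Gronwall's inequality}~\cite{Hartman}. Let $A,L\ge0$. If a continuous
function $d\ge0$ satisfies $d(t)\le A+L\int_0^t d(s)\,\dd s$ on $[0,\tau]$, then
$d(t)\le Ae^{Lt}$ on $[0,\tau]$.

\subsection{Artificial neural networks (ANNs)}
\textbf{Stone--Weierstrass theorem}~\cite{Rudin}. A subalgebra of $C(\K)$ that
contains the constants and separates the points of $\K$ is dense in $C(\K)$.
We assume no approximation theorem about ANNs themselves.

\textbf{Chemical perceptron}. Fix $\gamma>0$. A chemical perceptron~\cite{AJD}
with input $u\in\R$ is a species whose concentration obeys
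$\dd y/\dd t=\gamma+uy-y^2$. Its positive equilibrium defines the smooth
activation function
\begin{equation}
\sigma(u)=\tfrac12\Big(u+\sqrt{u^2+4\gamma}\Big)>0 .
\label{eq:sigma}
\end{equation}
Since $\sigma(u)-\sigma(-u)=u$ and $\sigma(u)\sigma(-u)=\gamma$, we have
\begin{equation}
\gamma+uy-y^2=\big(\sigma(u)-y\big)\big(y+\sigma(-u)\big).
\label{eq:factor}
\end{equation}
This factorization already appears in the proof of~\cite[Proposition~4.9]{AJD},
where it is used in a Lyapunov estimate.

\section{Recurrent neural chemical reaction networks (RNCRNs)}
\label{sec:rncrn}
The \emph{target} system is
\begin{equation}
\frac{\dd\bar x}{\dd t}=f(\bar x),\qquad \bar x(0)=a\in\R_>^N .
\label{eq:target}
\end{equation}
The single-layer RNCRN of~\cite{DQOP} has $N$ \emph{executive} species, with
concentrations $x_i$, and $M$ chemical perceptrons, with concentrations $y_j$.
The input of the $j$th perceptron is
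$u_j(x)=\sum_{k=1}^N\omega_{j,k}x_k+\theta_j$, and the reaction-rate equations are
\begin{equation}
\begin{aligned}
\frac{\dd x_i}{\dd t}&=F_i(x,y)=\beta_i+x_i\sum_{j=1}^M\alpha_{i,j}y_j,
&\quad x_i(0)&=a_i, &\quad i&=1,\ldots,N,\\
\mu\frac{\dd y_j}{\dd t}&=\gamma+u_j(x)y_j-y_j^2,
& y_j(0)&=b_j, & j&=1,\ldots,M.
\end{aligned}
\label{eq:rncrn}
\end{equation}
Here $\beta_i,b_j\ge0$ and $\gamma,\mu>0$, while the coefficients
$\alpha_{i,j},\omega_{j,k},\theta_j$ may have either sign. Replacing each $y_j$
in $F$ by its equilibrium value gives the \emph{reduced vector field}
\begin{equation}
g_i(x)=\beta_i+x_i\sum_{j=1}^M\alpha_{i,j}\,\sigma(u_j(x)).
\label{eq:g}
\end{equation}

\textbf{Main result: Universal approximation through a corrector.}
The theorem has two parts. The \emph{quasi-static approximation} says that $g$
can be made close to $f$. The \emph{dynamical approximation} says that $x(t)$ is
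then close to $\bar x(t)$ for small $\mu$. The obstacle in the second part is
that $x$ moves with velocity $F$ rather than $g$. The difference $g-F$ is a
combination of the lags $\sigma(u_j)-y_j$, which need not be small initially.

However, by~\eqref{eq:factor}, each lag is a logarithmic derivative:
\begin{equation}
\sigma(u_j)-y_j
=\mu\,\frac{\dd y_j}{\dd t}\;
\frac{\partial}{\partial y_j}\ln\big(y_j+\sigma(-u_j)\big).
\label{eq:lag}
\end{equation}
We therefore add to $x$ the corresponding combination of these logarithms,
multiplied by $\mu$. The result differs from $x$ by $O(\mu)$, and its velocity is
$g(x)+O(\mu)$ from time zero onwards, so it can be compared with $\bar x$
directly. This is carried out in Appendix~\ref{app:proof}.

\section{Examples}
\label{sec:examples}
In both examples $N=1$, the compact set of interest is $\K=[1,2]$, and $f=0$,
so that $\bar x(t)=a$. Neither example is used in the proof.

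\subsection{Boundary trajectories}
\label{sec:boundary}
Theorem~A.1 of~\cite{DQOP} assumes that $\bar x(t)\in\K$ on $[0,T]$ and, besides
the error bound, concludes that $x(t)\in\K$ on $[0,T]$. Take $a=2$, $\beta_1=1$
and $b=0$. Then $\dd x/\dd t=1$ at $t=0$, whatever $M$, $\alpha$, $\omega$,
$\theta$ and $\mu$ are, and $x$ leaves $\K$ at once. The conclusion $x(t)\in\K$
thus tacitly requires $\bar x$ to avoid the boundary of $\K$. We prove it under
that condition, and prove the other conclusions without it.

\subsection{Order of the error}
Take $a=3/2$, $\beta_1=0$, $\gamma=1$, $M=2$, $\alpha=(1,-1)$, $\omega=\theta=0$
and $b=(0,1)$. Then $g=f$ exactly, and~\eqref{eq:rncrn} has the solution
\[
y_1(t)=\tanh(t/\mu),\qquad y_2(t)=1,\qquad x(t)=a\,\big(1+y_1(t)\big)^{-\mu}.
\]
For each $t>0$ we get $|x(t)-\bar x(t)|/\mu\to a\ln2$ as $\mu\to0$. Hence the
error caused by the finite speed of the perceptrons can be of order exactly
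$\mu$.

\section{Discussion}
\label{sec:discussion}
In this paper, we have derived the universal approximation theorem for RNCRNs
from the three facts of Section~\ref{sec:background} and one exact identity,
equation~\eqref{eq:identity} below. Compared with~\cite{DQOP}, we introduce
neither the solution of the reduced system nor a fast subsystem, and we make one
comparison of trajectories instead of two. Compared with direct proofs of
Tikhonov-type estimates~\cite{Khalil,Berglund,PS,CBD}, we omit the analysis of
the fast variables: there is no Lyapunov function, decay rate or initial layer.
The only estimate on the perceptron concentrations is that they stay in a fixed
interval $[0,B]$.

The proof also makes the constants explicit. One can take $c_1=Te^{LT}$, where
$L$ is the Lipschitz constant of the target, so $c_1$ does not depend on the
network. If the target trajectory keeps a distance $\delta$ from the boundary of
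$\K$, then the only smallness condition on $\varepsilon$ and $\mu$ is
$c_1\varepsilon+c_2\mu<\delta$.

The argument is specific to the model. The corrector has a closed form because
the perceptron equations are quadratic and do not involve one another. We do not
treat the multi-layer networks that are described in~\cite{DQOP} after the main
theorem.

\begin{thebibliography}{99}
\small
\bibitem{HSW} K.~Hornik, M.~Stinchcombe, and H.~White, ``Multilayer feedforward
networks are universal approximators,'' \emph{Neural Networks}, vol.~2,
pp.~359--366, 1989.

\bibitem{LLPS} M.~Leshno, V.~Ya.~Lin, A.~Pinkus, and S.~Schocken, ``Multilayer
feedforward networks with a nonpolynomial activation function can approximate any
function,'' \emph{Neural Networks}, vol.~6, pp.~861--867, 1993.

\bibitem{Pinkus} A.~Pinkus, ``Approximation theory of the MLP model in neural
networks,'' \emph{Acta Numerica}, vol.~8, pp.~143--195, 1999.

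\bibitem{FN} K.~Funahashi and Y.~Nakamura, ``Approximation of dynamical systems
by continuous time recurrent neural networks,'' \emph{Neural Networks}, vol.~6,
pp.~801--806, 1993.

\bibitem{AJD} D.~F.~Anderson, B.~Joshi, and A.~Deshpande, ``On reaction network
implementations of neural networks,'' \emph{J. R. Soc. Interface}, vol.~18,
20210031, 2021. arXiv:2010.13290.

\bibitem{DQOP} A.~Dack, B.~Qureshi, T.~E.~Ouldridge, and T.~Plesa, ``Recurrent
neural chemical reaction networks that approximate arbitrary dynamics,''
arXiv:2406.03456, 2024.

\bibitem{DPO} A.~Dack, T.~Plesa, and T.~E.~Ouldridge, ``Recurrent neural chemical
reaction networks trained to switch dynamical behaviours through learned
bifurcations,'' arXiv:2602.02374, 2026.

\bibitem{Tikhonov} A.~N.~Tikhonov, ``Systems of differential equations containing
small parameters in the derivatives,'' \emph{Mat. Sbornik}, vol.~31(73),
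pp.~575--586, 1952.

\bibitem{Khalil} H.~K.~Khalil, \emph{Nonlinear Systems}, 3rd ed., ch.~11.
Prentice Hall, 2002.

\bibitem{Berglund} N.~Berglund, ``Perturbation theory of dynamical systems,''
Section~4.1, arXiv:math/0111178, 2001.

\bibitem{PS} G.~A.~Pavliotis and A.~M.~Stuart, \emph{Multiscale Methods:
Averaging and Homogenization}. Springer, 2008.

\bibitem{CBD} L.~Cothren, F.~Bullo, and E.~Dall'Anese, ``Online feedback
optimization and singular perturbation via contraction theory,''
arXiv:2310.07966, 2023.

\bibitem{SVM} J.~A.~Sanders, F.~Verhulst, and J.~Murdock, \emph{Averaging Methods
in Nonlinear Dynamical Systems}, 2nd ed. Springer, 2007.

\bibitem{DS} P.~Diaconis and M.~Shahshahani, ``On nonlinear functions of linear
combinations,'' \emph{SIAM J. Sci. Stat. Comput.}, vol.~5, pp.~175--191, 1984.

\bibitem{Hartman} P.~Hartman, \emph{Ordinary Differential Equations}, 2nd ed.
SIAM, 2002.

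\bibitem{Rudin} W.~Rudin, \emph{Principles of Mathematical Analysis}, 3rd ed.
McGraw-Hill, 1976.

\bibitem{McShane} E.~J.~McShane, ``Extension of range of functions,''
\emph{Bull. Amer. Math. Soc.}, vol.~40, pp.~837--842, 1934.
\end{thebibliography}

\appendix

\section{Appendix: The universal approximation theorem and its proof}
\label{app:proof}
The following is Theorem~A.1 of~\cite{DQOP}, with the clause $x(t)\in\K$
corrected as explained in Section~\ref{sec:boundary}. The set $\K$ need not be a
product.

\begin{theorem}[\textbf{Universal approximation by single-layer RNCRNs}]
\label{thm:main}
Let $\K\subset\R_>^N$ be compact, and let $f:\K\to\R^N$ be Lipschitz with
constant $L$. Fix any $\beta\in\R_\ge^N$ and $\gamma>0$.
\begin{enumerate}
\item[\textbf{\emph{(i)}}] \textbf{Quasi-static approximation}.
For each $\varepsilon>0$ and all sufficiently large $M$, there are coefficients
$\alpha,\omega,\theta$ for which the vector field~\eqref{eq:g} satisfies
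\begin{equation}
\max_{x\in\K}|g(x)-f(x)|\le\varepsilon .
\label{eq:static}
\end{equation}

\item[\textbf{\emph{(ii)}}] \textbf{Dynamical approximation}.
Let $T>0$, let $\bar x:[0,T]\to\K$ solve~\eqref{eq:target}, and put
$c_1=Te^{LT}$. For all sufficiently small $\varepsilon>0$, the coefficients in
\emph{(i)} can be chosen with the following property. For each $b\in\R_\ge^M$
there are $\mu_0,c_2>0$ such that, for all $\mu\in(0,\mu_0)$,
system~\eqref{eq:rncrn} has a unique solution on $[0,T]$, and
\begin{equation}
\max_{t\in[0,T]}|x(t)-\bar x(t)|\le c_1\varepsilon+c_2\mu .
\label{eq:dynamic}
\end{equation}
If $\bar x$ avoids the boundary of $\K$, then all coefficients
satisfying~\eqref{eq:static} have this property, and moreover $x(t)\in\K$ for all
$t\in[0,T]$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{(i) Quasi-static approximation}.
Let $V$ be the closed linear span in $C(\K)$ of the functions
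$\sigma(w\cdot x+\theta)$, where $w\in\R^N$ and $\theta\in\R$.
By~\eqref{eq:sigma}, $|\sigma(nu)/n-u_+|\le\sqrt\gamma/n$ for all $u\in\R$ and
$n\ge1$, so $V$ contains every $(w\cdot x+\theta)_+$, and in particular the
constants. On a compact interval, $e^u$ is a uniform limit of piecewise-linear
interpolants, each of which is a constant plus a linear combination of functions
$(u+\theta)_+$. Hence $V$ contains every $e^{w\cdot x}$. These exponentials span
an algebra that contains the constants and separates points, so $V=C(\K)$ by the
Stone--Weierstrass theorem.

Now approximate each function $(f_i(x)-\beta_i)/x_i$, to within
$\varepsilon/\max_{x\in\K}|x|$, by a finite sum
$\sum_j\alpha_{i,j}\sigma(u_j(x))$. By adding terms with zero coefficients, we
may use one list $u_1,\ldots,u_M$ for all $i$, of any sufficiently large length.
Multiplying by $x_i$ gives~\eqref{eq:static}.

\medskip\noindent
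\textbf{(ii) Dynamical approximation}.
\emph{The identity.} For $x\in\R^N$ and $y\in\R_\ge^M$, define
\[
P_i(x,y)=x_i\sum_{j=1}^M\alpha_{i,j}\ln\big(y_j+\sigma(-u_j(x))\big),
\qquad
R_i(x,y)=\sum_{k=1}^N\frac{\partial P_i}{\partial x_k}(x,y)\,F_k(x,y).
\]
These functions do not depend on $\mu$, and they are smooth because $\sigma>0$.
Along a solution of~\eqref{eq:rncrn} with $y\in\R_\ge^M$, the
factorization~\eqref{eq:factor} gives
\[
\mu\sum_{j=1}^M\frac{\partial P_i}{\partial y_j}\frac{\dd y_j}{\dd t}
=x_i\sum_{j=1}^M\alpha_{i,j}\big(\sigma(u_j(x))-y_j\big)
=g_i(x)-\frac{\dd x_i}{\dd t}.
\]
Therefore, by the chain rule,
\begin{equation}
\frac{\dd}{\dd t}\big[x+\mu P(x,y)\big]=g(x)+\mu R(x,y).
\label{eq:identity}
\end{equation}

\emph{The estimate.} Suppose first that $\bar x$ avoids the boundary of $\K$.
Choose $\delta>0$ such that $\K$ contains the closed ball of radius $\delta$
about each $\bar x(t)$. Take $\varepsilon<\delta/c_1$ and any coefficients
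satisfying~\eqref{eq:static}. Let $B$ exceed every $b_j$ and every value of
$\sigma(u_j(x))$ on $\K$. By~\eqref{eq:factor}, when $x\in\K$ the derivative
$\dd y_j/\dd t$ is positive at $y_j=0$ and negative at $y_j=B$. So, for as long
as $x$ stays in $\K$, the pair $(x,y)$ stays in the compact set
$\Omega=\K\times[0,B]^M$. Let $C>0$ bound $|P|$ and $|R|$ on $\Omega$, and put
\[
c_2=(2+T)\,C\,e^{LT},\qquad \mu_0=(\delta-c_1\varepsilon)/c_2 .
\]

Fix $\mu\in(0,\mu_0)$. Let $\tau$ be the supremum of those $t\in[0,T]$ for which
the unique maximal solution of~\eqref{eq:rncrn} exists and satisfies
$|x-\bar x|\le\delta$ on $[0,t]$. Up to time $\tau$ this solution lies in
$\Omega$, so it exists beyond $\tau$. On $[0,\tau]$ we have
$|g(x)-f(\bar x)|\le\varepsilon+L|x-\bar x|$. Subtracting~\eqref{eq:target}
from~\eqref{eq:identity} and integrating, we obtain
\[
|x(t)-\bar x(t)|\le T\varepsilon+(2+T)C\mu+L\int_0^t|x(s)-\bar x(s)|\,\dd s
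\qquad\text{for } t\in[0,\tau].
\]
By Gronwall's inequality, $|x-\bar x|\le c_1\varepsilon+c_2\mu<\delta$ on
$[0,\tau]$. As the last inequality is strict, continuity forces $\tau=T$. This
proves~\eqref{eq:dynamic}, and also that $x(t)\in\K$ on $[0,T]$.

\emph{Boundary trajectories.} If $\bar x$ meets the boundary of $\K$, extend each
$f_i$ to $\R^N$ by McShane's formula
$x\mapsto\min_{z\in\K}\big(f_i(z)+L|x-z|\big)$~\cite{McShane}. This function
equals $f_i$ on $\K$, where $z=x$ is a minimizer, and it is $L$-Lipschitz, being
a minimum of $L$-Lipschitz functions. Now apply (i) and the case just proved to a
compact box $\K'\subset\R_>^N$ whose interior contains $\K$. The resulting
coefficients satisfy~\eqref{eq:static} on $\K'$, hence on $\K$, and they have the
required property.
\end{proof}

\end{document}
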